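\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,stmaryrd}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
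\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title[Averaged frugal splittings: a short proof]
{Characterizing Averaged Frugal Splittings:\\ A Short Proof in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\AA kerman, Chenchene, Giselsson and Naldi characterized the averaged frugal
splitting methods with minimal lifting for sums of $n$ maximal monotone and $m$
cocoercive operators, in Hilbert spaces of dimension at least $2n+m-1$. We give a
short, self-contained proof of their theorem. The fixed-point encoding conditions
come from a dimension count. The matrix inequality governing averagedness comes
from one identity, tested on linear operators in a plane, so that operator
interpolation and semidefinite duality are not needed. The proof works in every
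dimension at least two, and the theorem is false in dimension one.
\end{abstract}
\maketitle

\section{Introduction}

A splitting method finds a zero of a sum of operators while accessing only one
summand at a time. We are concerned with the problem
\begin{equation}\label{eq:inclusion}
\text{find } v\in\cH \text{ such that}\quad
0\in\sum_{i=1}^n A_i(v)+\sum_{j=1}^m C_j(v),
\end{equation}
posed in a real Hilbert space $\cH$, with $A_i$ maximal monotone and $C_j$
$\frac1{\beta_j}$-cocoercive. For $n=2$, the classical methods are those of
Douglas--Rachford \cite{LM} ($m=0$) and Davis--Yin \cite{DY} ($m=1$). Both are
\emph{frugal}: an iteration uses each resolvent and each cocoercive operator once.
By the work of Ryu \cite{Ryu} and its extensions \cite{MT,MBG}, a frugal method
for \eqref{eq:inclusion} has to carry at least $n-1$ variables from one iteration
to the next, and it has \emph{minimal lifting} if it carries exactly that many.

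Sufficient conditions for the convergence of large families of frugal methods can
be found in, e.g., \cite{Tam,DTT}. \AA kerman, Chenchene, Giselsson and Naldi
\cite[Theorem~4.13]{ACGN} obtained a complete description for
$\dim(\cH)\ge 2n+m-1$: a frugal operator with minimal lifting encodes the solutions
of \eqref{eq:inclusion} and is averaged exactly when its coefficient matrices
satisfy a few algebraic conditions and one matrix inequality. They derive the
algebraic conditions one at a time, from separate counterexamples. To show that the
inequality is necessary, they set up a performance estimation problem, turn it into
a semidefinite program through the interpolation results of \cite{RTBG}, construct
a Slater point with the implicit function theorem, and determine the dual
multipliers. The dimension bound is the size of the Gram matrix in this program.
They take this route because simple test operators appeared to give only weaker
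conditions \cite[Section~4.2.2]{ACGN}, which raises the question:
\smallskip
\begin{center}
\emph{Can the whole characterization be read off from explicit examples?}
\end{center}
\smallskip

We show that it can. To test the inequality $Q\succeq0$ on a vector $w\in\R^n$, we
place the outputs of the resolvents at the points $t+\iu w_1,\dots,t+\iu w_n$ of
the complex plane. Suitable linear operators produce these outputs, and for them
the slack in the nonexpansiveness inequality tends to $w^TQw$ as $t\to\infty$.

Planar test operators have been used before when $n=2$. Ryu
\cite[Theorem~2]{Ryu} used them to show that the two step sizes in
Douglas--Rachford must agree. Huang, Ryu and Yin \cite{HRY} proved that the
averagedness constant of Davis--Yin is tight by viewing complex numbers as
operators, as in the theory of scaled relative graphs \cite{RHY}. For fixed-point
encoding, we use the device of changing the slope of an operator at its evaluation
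point, which is due to \cite{Ryu,MT} and also appears in
\cite[Proposition~3.2]{ACGN}. The steps of \cite{ACGN} that are already short are
kept, and are proved again here with attribution.

\subsection{Organization of the paper}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:fpe} treats
fixed-point encoding. Section~\ref{sec:ne} treats nonexpansiveness and ends with
the main theorem. Section~\ref{sec:special}, which the proof does not use, records
the resulting parameterization and a counterexample on the real line.

\subsection{Contributions}
The following parts are new.
\begin{itemize}[leftmargin=1cm]
\item An explicit construction proves that the matrix inequality is necessary,
cf.~Lemma~\ref{lem:necessary}. It replaces \cite[Lemmas~4.9--4.12]{ACGN} and
covers $m=0$ and $m>0$ together.
\item A dimension count gives all the conditions for fixed-point encoding at once,
apart from one rank condition, cf.~Proposition~\ref{prop:fpe}. It replaces the
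case analysis of \cite[Lemmas~3.3 and~3.5]{ACGN}.
\item The hypothesis $\dim(\cH)\ge2n+m-1$ is weakened to $\dim(\cH)\ge2$,
cf.~Theorem~\ref{thm:main}. The latter cannot be dropped,
cf.~Example~\ref{ex:line}.
\end{itemize}

\subsection{Notation}
We fix $n\ge2$, $m\ge0$, $\beta\in[0,\infty)^m$ and a real Hilbert space
$\cH\ne\{0\}$. We write $\llbracket1,n\rrbracket:=\{1,\dots,n\}$, $\one$ for a
vector of ones, and $e_i$ for a coordinate vector. Real matrices act blockwise on
powers of $\cH$, which carry the product norm, while $\Null$ and $\Ran$ always
refer to the real matrix. We identify $\R$ isometrically with a one-dimensional
subspace of $\cH$.

An \emph{instance} consists of maximal monotone operators $A_1,\dots,A_n$ on $\cH$
and maps $C_1,\dots,C_m:\cH\to\cH$ with
$\|C_j(v)-C_j(v')\|^2\le\beta_j\langle C_j(v)-C_j(v'),v-v'\rangle$ for all
$v,v'\in\cH$. The corresponding componentwise operators are $\bA$ and $\bC$. We
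use two textbook facts \cite{BC}: a continuous monotone map $\cH\to\cH$ is maximal
monotone, and the resolvent $J_A:=(\Id+A)^{-1}$ of a maximal monotone operator is
an everywhere defined, firmly nonexpansive map. Note also that, for $u,y\in\cH$,
\begin{equation}\label{eq:coco}
\|u\|^2\le\beta_j\langle u,y\rangle
\quad\iff\quad
u=\tfrac{\beta_j}2(y-r)\ \text{ for some $r\in\cH$ with }\|r\|\le\|y\|.
\end{equation}
Indeed, for $\beta_j=0$ both sides say that $u=0$. Otherwise, writing
$u=\frac{\beta_j}2(y-r)$ gives
$\beta_j\langle u,y\rangle-\|u\|^2=\frac14\beta_j^2(\|y\|^2-\|r\|^2)$.

\section{Algorithmic model}\label{sec:model}

We work in the model of \cite[Section~2]{ACGN}.

\begin{definition}[Frugal splitting operator with minimal lifting]\label{def:model}
Let $\Gamma=\diag(\gamma)\succ0$ be of size $n\times n$, and let
$L,M,H,K,U,V,Z^{(1)},Z^{(2)},Z^{(3)}$ be real matrices of compatible sizes. The
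associated \emph{frugal splitting operator with minimal lifting} assigns to each
instance the map $T:\cH^{n-1}\to\cH^{n-1}$ given by
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
&\bx=J_{\Gamma\bA}(\Gamma L\bx-\Gamma H\bu+\Gamma M\bz),\\
&\bu=\bC(K\bx+Z^{(2)}\bu+Z^{(1)}\bz),\\
&T(\bz)=U\bz-V\bx-Z^{(3)}\bu.
\end{aligned}\right.
\end{equation}
It is required that the $n+m$ evaluations take place in a fixed order, beginning
and ending with a resolvent, and that each argument involve only $\bz$ and earlier
outputs.
\end{definition}

We call $T$ \emph{nonexpansive} if it is so for every instance. For
$\theta\in(0,1)$, we call it \emph{$\theta$-averaged} if
$T=(1-\theta)\Id+\theta R$ with $R$ nonexpansive for every instance.

\subsection{Causality}\label{sec:causality}
Number the $A_i$, and likewise the $C_j$, in order of evaluation. Let $F_i$ count
the cocoercive operators evaluated before the $i$th resolvent, so that
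$0=F_1\le\dots\le F_n=m$. Written entry by entry, the last requirement of
Definition~\ref{def:model} says that $L$ and $Z^{(2)}$ are strictly lower
triangular and that
\[
H_{ij}=0\ \text{ for } j>F_i,\qquad K_{ji}=0\ \text{ for } j\le F_i.
\]
Matrices $H,K$ with this pattern, for some such $F$, are called \emph{causal}. By
successive substitution, \eqref{eq:model} has exactly one solution $(\bx,\bu)$ for
each $\bz$, and we say that it is \emph{generated} at $\bz$. Set
\begin{equation}\label{eq:ay}
D:=\Gamma^{-1}-L,\qquad \ba:=M\bz-D\bx-H\bu,\qquad
\by:=K\bx+Z^{(2)}\bu+Z^{(1)}\bz.
\end{equation}
By the definition of the resolvent,
\begin{equation}\label{eq:generated}
(\bx,\bu)\text{ is generated at }\bz
\quad\iff\quad \ba\in\bA(\bx)\ \text{ and }\ \bu=\bC(\by).
\end{equation}

\subsection{Equivalence of algorithms}\label{sec:equivalence}
A \emph{rescaling} of $T$ is an operator $\bz\mapsto\lambda^{-1}T(\lambda\bz)$
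with $\lambda>0$. It has the form \eqref{eq:model}, with $M,Z^{(1)}$ multiplied by
$\lambda$ and $V,Z^{(3)}$ divided by $\lambda$. Rescaling preserves
$\theta$-averagedness and the encoding property defined below. As in
\cite[Remark~4.3]{ACGN}, the characterization is understood up to rescaling.

If $\beta_j=0$, then $C_j$ is constant and its argument has no effect on $\bx$,
$\bu$ or $T$. When proving necessity, we therefore take this argument to be
$y_j=x_1$. In other words, the $j$th row of $K$ is $e_1^T$ and the $j$th rows of
$Z^{(1)}$ and $Z^{(2)}$ vanish. This respects causality, since $F_1=0$.

\section{Conditions for fixed-point encoding}\label{sec:fpe}

The first requirement on $T$ is that its fixed points deliver solutions.

\begin{definition}[Fixed-point encoding]\label{def:fpe}
The operator $T$ is a \emph{fixed-point encoding} if there are real vectors
$s_z,s_x,s_u$ such that, for every instance:
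\begin{enumerate}[label=(\alph*),leftmargin=1cm]
\item\label{it:exists} if \eqref{eq:inclusion} has a solution, then $T$ has a
fixed point;
\item\label{it:solves} if $(\bx,\bu)$ is generated at a fixed point $\bz$, then
$s_z^T\bz+s_x^T\bx+s_u^T\bu$ solves \eqref{eq:inclusion}.
\end{enumerate}
\end{definition}

In \cite[Definition~3.1]{ACGN} this is required in all Hilbert spaces at once. The
two versions agree, because the conditions below do not involve $\cH$ and the
solution in \ref{it:solves} can then always be taken to be $x_1$.

\begin{proposition}[cf.~{\cite[Theorem~3.6]{ACGN}}]\label{prop:fpe}
The operator $T$ in \eqref{eq:model} is a fixed-point encoding if and only if
\begin{equation}\label{eq:fpe}
\begin{gathered}
U=I,\qquad Z^{(1)}=0,\qquad Z^{(2)}=0,\qquad Z^{(3)}=0,\\
\Null(V)=\Null(M^T)=\Ran(\one),\qquad H^T\one=K\one=\one,\qquad \one^TD\one=0.
\end{gathered}
\end{equation}
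\end{proposition}

\begin{proof}
\emph{Necessity:} Consider the subspace
\[
\cF:=\{(\bz,\bx,\bu)\in\R^{n-1}\times\R^n\times\R^m\ :\
\bz=U\bz-V\bx-Z^{(3)}\bu\}.
\]
It is cut out by $n-1$ equations, so $\dim(\cF)\ge n+m$. Take any triple in $\cF$,
define $\ba,\by$ by \eqref{eq:ay}, and put $s:=s_z^T\bz+s_x^T\bx+s_u^T\bu$. For
slopes $p_i\ge0$ and $q_j\in[0,\beta_j]$, consider the instance
\[
A_i(v):=a_i+p_i(v-x_i),\qquad C_j(v):=u_j+q_j(v-y_j).
\]
By \eqref{eq:generated}, it generates $(\bx,\bu)$ at $\bz$. Hence $\bz$ is a fixed
point, and \ref{it:solves} gives
\[
\one^T\ba+\one^T\bu+\sum_{i=1}^np_i(s-x_i)+\sum_{j=1}^mq_j(s-y_j)=0.
\]
Since $s$ does not depend on the slopes, and $y_j=x_1$ when $\beta_j=0$, we obtain
\begin{equation}\label{eq:three}
\bx=s\one,\qquad \by=s\one,\qquad \one^T\ba+\one^T\bu=0.
\end{equation}
The first equation places $\cF$ inside $\R^{n-1}\times\Ran(\one)\times\R^m$, a
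space of dimension $n+m$. Therefore
\[
\cF=\R^{n-1}\times\Ran(\one)\times\R^m,
\]
which means that $U=I$, $Z^{(3)}=0$ and $\Null(V)=\Ran(\one)$. The other two
equations in \eqref{eq:three} now say that, for \emph{all}
$(\bz,s,\bu)\in\R^{n-1}\times\R\times\R^m$,
\[
sK\one+Z^{(2)}\bu+Z^{(1)}\bz=s\one,\qquad
\one^TM\bz-s\,\one^TD\one+(\one-H^T\one)^T\bu=0.
\]
Comparing coefficients gives $K\one=\one$, $Z^{(2)}=0$, $Z^{(1)}=0$, $M^T\one=0$,
$\one^TD\one=0$ and $H^T\one=\one$.

It remains to see that $M$ has rank $n-1$, for which we use the test from
\cite[Lemma~3.3(iv)]{ACGN}. Let $\bb\in\R^n$ with $\one^T\bb=0$. The instance
$A_i(v):=v+b_i$, $C_j:=0$ has the solution $0$, so by \ref{it:exists} there is a
fixed point $\bz$. At this point $V\bx=0$, so $\bx=\one v$ for some $v\in\cH$, and
$M\bz=D\one v+\one v+\bb$. Summing the components gives $v=0$, hence $M\bz=\bb$.
Projecting each component onto $\R$ shows that $\bb\in\Ran(M)$.

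\emph{Sufficiency:} We argue as in \cite{ACGN}. Since $\Ran(M)=\one^\perp$,
\begin{equation}\label{eq:range}
M(\cH^{n-1})=\{\bb\in\cH^n\ :\ \one^T\bb=0\}.
\end{equation}
A point $\bz$ is fixed exactly when it generates $\bx=\one v$ for some $v\in\cH$.
By \eqref{eq:generated} and \eqref{eq:range}, a given $v$ arises in this way if
and only if
\[
0\in\one^T\big(D\one v+\bA(\one v)+H\bC(K\one v)\big)
=\sum_{i=1}^nA_i(v)+\sum_{j=1}^mC_j(v).
\]
Thus \ref{it:exists} and \ref{it:solves} hold, with $x_1$ as the solution.
\end{proof}

\section{Conditions for nonexpansiveness}\label{sec:ne}

In the lemmas of this section we assume \eqref{eq:fpe}, so that
$T(\bz)=\bz-V\bx$ and $\by=K\bx$. The first lemma and its proof are taken from
\cite[Lemma~4.1]{ACGN}.

\begin{lemma}\label{lem:V}
If $T$ is nonexpansive, then $V=\alpha M^T$ for some $\alpha>0$.
\end{lemma}

\begin{proof}
Fix $i\in\llbracket1,n\rrbracket$. Take $\bC=0$ and $A_i=0$, and for $k\ne i$ let
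$A_k$ have graph $\{0\}\times\cH$, so that its resolvent is zero. Put
$\mu_i:=M^Te_i$, which is nonzero as $e_i\notin\Ran(\one)$. Then
$T(\bz)=\bz-\gamma_i(\mu_i^T\bz)Ve_i$ for $\bz\in\R^{n-1}$, and
$\|T(\bz)\|\le\|\bz\|$ implies $(\mu_i^T\bz)\langle Ve_i,\bz\rangle\ge0$. The
linear form $\langle Ve_i,\cdot\rangle$ is thus nonnegative on the half-space
$\{\mu_i^T\bz>0\}$, so $Ve_i=\alpha_i\mu_i$ with $\alpha_i\ge0$. Now
$0=V\one=M^T(\alpha_1,\dots,\alpha_n)^T$ shows that the $\alpha_i$ coincide, and
they are positive because $V\ne0$.
\end{proof}

After a rescaling we will thus have $V=\theta M^T$, that is,
$T=(1-\theta)\Id+\theta R$ with
\[
R(\bz):=\bz-M^T\bx.
\]
Whether $R$ is nonexpansive is decided by the symmetric matrix
\[
Q:=D+D^T-MM^T-\tfrac12(H-K^T)\diag(\beta)(H^T-K).
\]
Note that $\one^TQ\one=0$ by \eqref{eq:fpe}.

\subsection{Sufficient conditions}
We first arrange the estimate of \cite[Lemma~4.8]{ACGN} as an identity, which will
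serve in both directions.

\begin{lemma}\label{lem:identity}
Let $\bz\in\cH^{n-1}$, $\bx,\ba\in\cH^n$ and $\bu\in\cH^m$, and put $\by:=K\bx$ and
$\bh:=H^T\bx$. Suppose that $M\bz=D\bx+\ba+H\bu$ and that
$u_j=\frac{\beta_j}2(y_j-r_j)$ with $r_j\in\cH$ for all $j$. Then
\begin{equation}\label{eq:identity}
\|\bz\|^2-\|\bz-M^T\bx\|^2=\langle\bx,Q\bx\rangle+2\langle\ba,\bx\rangle
+\sum_{j=1}^m\frac{\beta_j}2\Big(\|y_j\|^2-\|r_j\|^2+\|h_j-r_j\|^2\Big).
\end{equation}
In particular, $R$ is nonexpansive if $Q\succeq0$.
\end{lemma}

\begin{proof}
The left-hand side equals
\begin{align*}
2\langle M\bz,\bx\rangle-\|M^T\bx\|^2
&=\langle\bx,(D+D^T-MM^T)\bx\rangle+2\langle\ba,\bx\rangle+2\langle\bu,\bh\rangle\\
&=\langle\bx,Q\bx\rangle+2\langle\ba,\bx\rangle
+\sum_{j=1}^m\frac{\beta_j}2\Big(\|h_j-y_j\|^2+2\langle y_j-r_j,h_j\rangle\Big).
\end{align*}
The bracket here and the one in \eqref{eq:identity} both expand to
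$\|y_j\|^2+\|h_j\|^2-2\langle r_j,h_j\rangle$.

For the last claim, let $\bz,\bx,\ba,\bu$ be the differences of the corresponding
quantities in two evaluations of $R$. Monotonicity gives
$\langle\ba,\bx\rangle\ge0$, and cocoercivity provides, through \eqref{eq:coco},
vectors $r_j$ as above with $\|r_j\|\le\|y_j\|$. If $Q\succeq0$, the right-hand
side of \eqref{eq:identity} is therefore nonnegative.
\end{proof}

\subsection{Necessary and sufficient conditions}
For the converse, we make everything after $\langle\bx,Q\bx\rangle$ in
\eqref{eq:identity} small. So we take each $a_k$ orthogonal to $x_k$, and each
$r_j$ with the length of $y_j$ and the direction of $h_j$. A plane leaves enough
room for this.

\begin{lemma}\label{lem:necessary}
If $\dim(\cH)\ge2$ and $R$ is nonexpansive, then $Q\succeq0$.
\end{lemma}

\begin{proof}
Identify a two-dimensional subspace of $\cH$ isometrically with $\CC$, and let
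$\Pi$ be the orthogonal projection onto it. Since $\one^TQ\one=0$, it suffices to
prove $w^TQw\ge0$ for $w\in\R^n\setminus\Ran(\one)$.

\emph{Step 1: The points.} For $t>0$, let $\bx:=t\one+\iu w\in\CC^n$. As
$K\one=H^T\one=\one$,
\begin{equation}\label{eq:yh}
\by:=K\bx=t\one+\iu Kw,\qquad \bh:=H^T\bx=t\one+\iu H^Tw.
\end{equation}
These vectors have no zero entry, so we may set
\[
r_j:=\frac{|y_j|}{|h_j|}\,h_j,\qquad u_j:=\frac{\beta_j}2(y_j-r_j).
\]
Because $w$ is not constant, the numbers $x_k=t+\iu w_k$ span $\CC$ over $\R$, and
so do the numbers $\iu x_k$. Hence there are $\sigma_1,\dots,\sigma_n\in\R$ such
that $a_k:=\iu\sigma_kx_k$ satisfy
\[
a_1+\dots+a_n=-\one^T(D\bx+H\bu).
\]
By \eqref{eq:range}, there is then a $\bz\in\cH^{n-1}$ with $M\bz=D\bx+\ba+H\bu$.

\emph{Step 2: The operators.} Define bounded linear operators on $\cH$ by
\[
A_k(v):=\iu\sigma_k\,\Pi v,\qquad
C_j(v):=\frac{\beta_j}2\Big(v-\frac{r_j}{y_j}\,\Pi v\Big).
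\]
Each $A_k$ satisfies $\langle A_k(v),v\rangle=0$ and is thus maximal monotone.
Each $C_j$ is $\frac1{\beta_j}$-cocoercive by \eqref{eq:coco}, since
$|r_j/y_j|=1$. We have $\bA(\bx)=\ba$ and $\bC(\by)=\bu$, so by
\eqref{eq:generated} this instance generates $(\bx,\bu)$ at $\bz$. Thus
$R(\bz)=\bz-M^T\bx$, while $R(0)=0$ by linearity.

\emph{Step 3: The limit.} In \eqref{eq:identity} we have
$\langle\bx,Q\bx\rangle=t^2\one^TQ\one+w^TQw=w^TQw$, $\langle\ba,\bx\rangle=0$ and
$|r_j|=|y_j|$. Since $R$ is nonexpansive,
\[
0\le\|\bz\|^2-\|R(\bz)\|^2
=w^TQw+\sum_{j=1}^m\frac{\beta_j}2\big(|h_j|-|y_j|\big)^2 .
\]
By \eqref{eq:yh}, each of $|h_j|$ and $|y_j|$ has the form
$\sqrt{t^2+c^2}=t+O(1/t)$, with $c$ independent of $t$. Letting $t\to\infty$ gives
$w^TQw\ge0$.
\end{proof}

We arrive at the characterization. For $\dim(\cH)\ge2n+m-1$, it is
\cite[Theorem~4.13]{ACGN}.\footnote{The display there omits the factor $H$ in
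front of $\bC$. This is a misprint, as \cite[Theorem~3.6 and Algorithm~1]{ACGN}
show.}

\begin{theorem}\label{thm:main}
Let $\dim(\cH)\ge2$ and $\theta\in(0,1)$. A frugal splitting operator with minimal
lifting $T$ is a $\theta$-averaged fixed-point encoding if and only if, up to
rescaling, it can be written as
\begin{equation}\label{eq:final}
\left\{\begin{aligned}
&\bx=J_{\Gamma\bA}\big(\Gamma L\bx-\Gamma H\bC(K\bx)+\Gamma M\bz\big),\\
&T(\bz)=\bz-\theta M^T\bx,
\end{aligned}\right.
\end{equation}
with $\Gamma=\diag(\gamma)\succ0$, $M\in\R^{n\times(n-1)}$, $L\in\R^{n\times n}$
and $H,K^T\in\R^{n\times m}$ such that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=1cm]
\item\label{it:M} $\Null(M^T)=\Ran(\one)$;
\item\label{it:L} $L$ is strictly lower triangular and
$\one^T(\Gamma^{-1}-L)\one=0$;
\item\label{it:HK} $H,K$ are causal and $H^T\one=K\one=\one$;
\item\label{it:LMI}
$2\Gamma^{-1}-L-L^T\succeq MM^T+\frac12(H-K^T)\diag(\beta)(H^T-K)$.
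\end{enumerate}
These conditions are sufficient in every real Hilbert space.
\end{theorem}

\begin{proof}
Condition \ref{it:LMI} says that $Q\succeq0$.

\emph{Sufficiency:} By \ref{it:M}--\ref{it:HK}, the operator \eqref{eq:final}
satisfies \eqref{eq:fpe}, so it is a fixed-point encoding by
Proposition~\ref{prop:fpe}. It equals $(1-\theta)\Id+\theta R$, and $R$ is
nonexpansive by Lemma~\ref{lem:identity}.

\emph{Necessity:} Proposition~\ref{prop:fpe} gives \eqref{eq:fpe}. As averaged
maps are nonexpansive, Lemma~\ref{lem:V} gives $V=\alpha M^T$ with $\alpha>0$.
Rescaling with $\lambda=\sqrt{\alpha/\theta}$ preserves \eqref{eq:fpe} and makes
$V=\theta M^T$. Together with Section~\ref{sec:causality}, this yields
\eqref{eq:final} and \ref{it:M}--\ref{it:HK}. Finally, $R$ is nonexpansive because
$T$ is $\theta$-averaged, and Lemma~\ref{lem:necessary} yields \ref{it:LMI}.
\end{proof}

\section{Parameterization and the one-dimensional case}\label{sec:special}

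\subsection{Parameterization}
As observed in \cite[Proposition~5.1]{ACGN}, the conditions of
Theorem~\ref{thm:main} can be solved explicitly. Choose $M,H,K$ satisfying
\ref{it:M} and \ref{it:HK}, and $P\in\R^{n\times(n-1)}$ with $P^T\one=0$. Put
\[
S:=MM^T+PP^T+\tfrac12(H-K^T)\diag(\beta)(H^T-K),
\]
so that $S\one=0$ and $S_{ii}\ge\|M^Te_i\|^2>0$. Let $\gamma_i:=2/S_{ii}$, and let
$-L$ be the strictly lower triangular part of $S$. Then $D+D^T=S$, which gives
\ref{it:L} and \ref{it:LMI}. Every admissible choice arises in this way, because
$Q\succeq0$ and $\one^TQ\one=0$ imply $Q=PP^T$ for such a $P$. Hence
\cite[Algorithm~1]{ACGN} describes the whole class whenever $\dim(\cH)\ge2$.

\subsection{The real line}
Ryu remarked after \cite[Theorem~2]{Ryu} that more methods may converge in
dimension one, and unequal step sizes are known to be admissible for
subdifferentials \cite{NAG}. A method of this kind shows that
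Theorem~\ref{thm:main} fails for $\cH=\R$.

\begin{example}\label{ex:line}
Let $\cH=\R$, $n=2$ and $m=0$. In \eqref{eq:final}, take $\gamma=(1,\frac12)$,
$L_{21}=3$ and $M=(1,-1)^T$, that is,
\[
x_1=J_{A_1}(z),\qquad x_2=J_{\frac12A_2}\big(\tfrac12(3x_1-z)\big),\qquad
R(z)=z-x_1+x_2.
\]
Then $T$ is a fixed-point encoding by Proposition~\ref{prop:fpe}. Resolvents on
$\R$ have difference quotients in $[0,1]$, so every difference quotient of $R$ has
the form
\[
1-p+q\,\frac{3p-1}2=(1-q)(1-p)+q\,\frac{1+p}2,\qquad p,q\in[0,1].
\]
This number lies in $[0,1]$, so $T$ is $\theta$-averaged. On the other hand, for
$n=2$ condition \ref{it:L} gives $\det(D+D^T)=-(\gamma_1^{-1}-\gamma_2^{-1})^2$,
so \ref{it:LMI} forces $\gamma_1=\gamma_2$. No rescaling or other representation
of $T$ achieves this. Indeed, whenever $T$ has the form \eqref{eq:final} with
\ref{it:M} and \ref{it:L}, $\gamma_1/\gamma_2$ is the ratio of the slopes of
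$\Id-T$ on the two instances from the proof of Lemma~\ref{lem:V}. Here that ratio
is $2$, and rescaling does not change it.
\end{example}

\begin{remark}
The case $m=0$ is treated separately in \cite[Theorem~4.5]{ACGN}, by an argument
in $\cH=\R$ that infers $\det(Q)=0$ from $\one^TQ\one=0$. This step fails in
Example~\ref{ex:line}, where
$Q=\big[\begin{smallmatrix}1&-2\\-2&3\end{smallmatrix}\big]$, and the example
contradicts the one-dimensional claim of \cite[Remark~4.6]{ACGN}.
Theorem~\ref{thm:main} with $m=0$ shows that \cite[Theorem~4.5]{ACGN} is
nevertheless true whenever $\dim(\cH)\ge2$. The proof of
\cite[Theorem~4.13]{ACGN} does not rely on this step.
\end{remark}

\section{Conclusions}

The characterization of averaged frugal splittings with minimal lifting follows
from elementary linear algebra and one quadratic identity, and all its conditions
are already forced in the plane. Our argument uses nonexpansiveness of a single
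step, in Lemmas~\ref{lem:V} and~\ref{lem:necessary}. It therefore does not settle
the question, raised in \cite{ACGN} following \cite{Ryu}, of whether the same
family contains all unconditionally convergent frugal methods with minimal
lifting.

\begin{thebibliography}{99}

\bibitem{ACGN}
A.~\AA kerman, E.~Chenchene, P.~Giselsson, and E.~Naldi,
\emph{Splitting the forward-backward algorithm: A full characterization},
arXiv:2504.10999v1, 2025.

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes,
\emph{Convex analysis and monotone operator theory in Hilbert spaces},
2nd ed., Springer, 2017.

\bibitem{DTT}
M.~N. Dao, M.~K. Tam, and T.~D. Truong,
\emph{A general approach to distributed operator splitting},
arXiv:2504.14987, 2025.

\bibitem{DY}
D.~Davis and W.~Yin,
\emph{A three-operator splitting scheme and its optimization applications},
Set-Valued Var. Anal. \textbf{25} (2017), 829--858.

\bibitem{HRY}
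X.~Huang, E.~K. Ryu, and W.~Yin,
\emph{Tight coefficients of averaged operators via scaled relative graph},
J. Math. Anal. Appl. \textbf{490} (2020), 124211.

\bibitem{LM}
P.-L. Lions and B.~Mercier,
\emph{Splitting algorithms for the sum of two nonlinear operators},
SIAM J. Numer. Anal. \textbf{16} (1979), 964--979.

\bibitem{MT}
Y.~Malitsky and M.~K. Tam,
\emph{Resolvent splitting for sums of monotone operators with minimal lifting},
Math. Program. \textbf{201} (2023), 231--262.

\bibitem{MBG}
M.~Morin, S.~Banert, and P.~Giselsson,
\emph{Frugal splitting operators: Representation, minimal lifting, and
convergence}, arXiv:2206.11177, 2022.

\bibitem{NAG}
M.~Nilsson, A.~\AA kerman, and P.~Giselsson,
\emph{Extending Douglas--Rachford splitting for convex optimization},
arXiv:2511.19637, 2025.

\bibitem{Ryu}
E.~K. Ryu,
\emph{Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of
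3 operator resolvent-splitting}, Math. Program. \textbf{182} (2020), 233--273.

\bibitem{RHY}
E.~K. Ryu, R.~Hannah, and W.~Yin,
\emph{Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry},
Math. Program. \textbf{194} (2022), 569--619.

\bibitem{RTBG}
E.~K. Ryu, A.~B. Taylor, C.~Bergeling, and P.~Giselsson,
\emph{Operator splitting performance estimation: Tight contraction factors and
optimal parameter selection}, SIAM J. Optim. \textbf{30} (2020), 2251--2271.

\bibitem{Tam}
M.~K. Tam,
\emph{Frugal and decentralised resolvent splittings defined by nonexpansive
operators}, arXiv:2211.04594, 2022.

\end{thebibliography}

\end{document}
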